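# The computational resolution limit of signed point sources in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster of $n$ point sources with real amplitudes is imaged through a sinc point spread function at noise level $\sigma$. Liu and Zhang showed that the separation needed to detect the source number scales, in the worst case, essentially like $\sigma^{1/(2n-2)}$. We determine how far this exponent improves for a cluster whose shape is fixed while its size tends to zero. Competing sources may have arbitrary real amplitudes. Every shape has a rational exponent $\kappa$ such that its resolution limit has order $\sigma^{1/\kappa}$. If the amplitudes change sign $V\ge1$ times, then, whatever the positions, the exponents that occur on open sets of amplitudes are exactly the integers from $2n-1-V$ to $2n-2$. For equally spaced sources with i.i.d. symmetric amplitudes bounded away from zero and infinity, $2n-2-\kappa$ has exact order $n/\log^2 n$ with probability tending to one. Singular-value thresholding misses the improvement for almost all amplitudes. A sign-counting test attains the exponent $n$, in terms of the moment error, on an open set of shapes.

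## 1 Introduction

### 1.1 Problem Setting

We use the model of Liu and Zhang [1], with lengths measured in units of $1/\Omega$, where $\Omega$ is the cutoff frequency. The point spread function is $f(x)=\sin x/x$, and all sources lie in $[-d,d]$. The image is sampled at $x_t=-R,-R+h,\dots,R$, where $h\le\pi$ and $R$ is large in terms of $n$ and $d$. For a real discrete measure $\rho$, write

$$\|\rho\|_f=\Big(h\sum_t|\rho*f(x_t)|^2\Big)^{1/2},\qquad m_k(\rho)=\int y^k\,d\rho(y).$$

The noise has norm at most $\sigma$ in the same weighted Euclidean norm. A measure on $[-d,d]$ is *admissible* if its sampled image is within $\sigma$ of the data. We impose no bound on its total variation; Section 2.3 discusses such a bound.

A *shape* is a measure $\mu=\sum_{j=1}^n a_j\delta_{y_j}$ with $n\ge2$, $y_1<\dots<y_n$ and nonzero real $a_j$. We image its dilate $\mu_\tau=\sum_j a_j\delta_{\tau y_j}$ for small $\tau>0$. The observer does not know the shape. Put

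$$E(\mu,\tau)=\inf\big\{\|\mu_\tau-\nu\|_f:\ \nu\text{ is real and has at most }n-1\text{ atoms, all in }[-d,d]\big\}.$$

If $2\sigma<E(\mu,\tau)$, every admissible measure has at least $n$ atoms. If $\sigma>E(\mu,\tau)$, even the noiseless image has an admissible measure with fewer atoms. Thus $E$ is, up to a factor two, the noise level at which number detection breaks down.

### 1.2 Literature Review

The computational resolution limit and its exponent $2n-2$ come from [1]. Sharper worst-case bounds for Fourier data were obtained in [2, 3], and positive sources were treated in [4]. Batenkov, Goldman and Yomdin [5] used rescaling and moments to find minimax errors for locations and amplitudes. Goldman and Yomdin [6] bounded the distance to sparser measures from below by Hankel minors.

Complex phases are known to give better exponents. He, Liu and Wang [7] analysed two sources, including two opposite sources of equal strength. They also observed numerically that singular-value thresholding can be suboptimal. Wen, Lu, Jiang and Chui [8] determined the location error under random complex phases. Real amplitudes have aligned phases, so the generic gains in these works do not apply to them.

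The algebra behind our results is that of real Waring ranks of binary forms. By a theorem going back to Sylvester, a form of degree $n$ with $n$ distinct real roots has real rank $n$; see Reznick [9] and Comon and Ottaviani [10]. Blekherman [11] proved that every rank from $\lfloor s/2\rfloor+1$ to $s$ occurs on an open set of forms of degree $s$. After the reduction in Section 2.1, these results already yield some open sets of shapes with an improved exponent. To our knowledge, the classification for prescribed positions and signs and the law for random signs are new.

### 1.3 Main Results

**Definition 1.1.** The *resolution exponent* of $\mu$ is the number $\kappa(\mu)$ such that $E(\mu,\tau)\asymp\tau^{\kappa(\mu)}$ as $\tau\to0$.

The exponent always exists (Proposition 2.2). In physical units, the resolution limit of the shape has order $\Omega^{-1}\sigma^{1/\kappa(\mu)}$, with constants depending on the shape.

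Let $V$ be the number of sign changes in $a_1,\dots,a_n$. Theorem 2.3 gives the sharp bounds

$$2n-2-V\le\kappa(\mu)\le2n-2.$$

For $V\ge1$ and any prescribed positions and signs, it also shows that the values taken on open sets of amplitudes are exactly $2n-1-V,\dots,2n-2$. So the order $\sigma^{1/(2n-2)}$ improves to $\sigma^{1/n}$ on an open set of shapes, and no open set does better.

Theorem 2.4 concerns a typical signed cluster. For equally spaced sources of equal strength with independent fair signs, it gives

$$2n-2-\kappa(\mu)\asymp\frac{n}{\log^2n}$$

with probability at least $1-1/n$ for large $n$. Only a vanishing fraction of the sign patterns therefore have the worst-case exponent.

### 1.4 Organization of this paper

Section 2 reduces the problem to moments and derives the main theorems. Section 3 develops the approximation theory used in their proofs. Section 4 treats algorithms, and Section 5 gives an example. Two technical lemmas are proved in the appendices. The letters $c,C$ denote positive constants that may change from line to line.

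## 2 Main results

### 2.1 Multipole expansion

We replace the derivatives in the multipole expansion of [1] by divided differences, which makes the expansion finite.

**Lemma 2.1.** If $R\ge R_0(n,d)$, every real measure $\rho$ on $[-d,d]$ with at most $2n-1$ atoms satisfies

$$c\max_{k\le2n-2}|m_k(\rho)|\le\|\rho\|_f\le C\max_{k\le2n-2}|m_k(\rho)|,$$

where $c,C$ depend only on $n$ and $d$.

Proof: Let $z_1,\dots,z_{2n-1}\in[-d,d]$ be distinct points that include the atoms. Newton's interpolation formula gives

$$\rho*f=\sum_{k=1}^{2n-1}c_kF_k(\cdot\,;z),\qquad c_k=\int\prod_{l<k}(y-z_l)\,d\rho(y).$$

Here $F_k(x;z)$ is the divided difference of $y\mapsto f(x-y)$ at $z_1,\dots,z_k$. The vector $(c_k)$ is obtained from the moments by a unitriangular matrix with bounded entries, so the two vectors have comparable norms.

The $F_k$ extend continuously to all $z\in[-d,d]^{2n-1}$, and $|F_k(x;z)|\le C/(1+|x|)$. They are linearly independent for each $z$. Indeed, a nontrivial combination is the convolution of $f$ with a nonzero compactly supported distribution. The Fourier transform of that distribution is entire and cannot vanish on all of $[-1,1]$.

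By compactness, the $L^2$ Gram matrices of the $F_k$ are uniformly bounded and uniformly positive definite. Since $h\le\pi$, the sampling theorem allows us to replace each integral by $h\sum_{x\in-R+h\mathbb Z}$. Discarding the points with $|x|>R$ changes the entries by $O(1/R)$. ∎

Let $\Sigma_s\subset\mathbb R^{s+1}$ be the set of real combinations of at most $n-1$ Vandermonde vectors $(1,z,\dots,z^s)$ with $z\in\mathbb R$. Write $\mathbf m_s(\mu)=(m_0(\mu),\dots,m_s(\mu))$.

**Proposition 2.2.** Every shape has a rational resolution exponent $\kappa(\mu)\le2n-2$. Moreover, for $0\le s\le2n-2$:

(a) if $\mathbf m_s(\mu)\in\Sigma_s$, then $\kappa(\mu)\ge s+1$;

(b) if $\mathbf m_s(\mu)\notin\overline{\Sigma_s}$, then $\kappa(\mu)\le s$.

Proof: By Lemma 2.1, $E(\mu,\tau)$ is comparable for small $\tau$ to

$$e(\tau)=\inf_\nu\max_{k\le2n-2}|\tau^km_k(\mu)-m_k(\nu)|.$$

In case (a), dilate a measure with at most $n-1$ atoms that matches $\mathbf m_s(\mu)$. This gives $e(\tau)\le C\tau^{s+1}$.

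In case (b), write any competitor as $\nu'_\tau$. Some moment of $\nu'$ of order at most $s$ differs from that of $\mu$ by at least a fixed $c$. Hence $e(\tau)\ge c\tau^s$.

The $n\times n$ Hankel moment matrix is invertible for $\mu$ and singular on $\overline{\Sigma_{2n-2}}$. So case (b) applies with $s=2n-2$, and $e(\tau)\ge c\tau^{2n-2}$. Finally, $e$ is a positive semialgebraic function. Its Puiseux expansion [12] gives $e(\tau)\sim c\tau^\kappa$ with $\kappa$ rational. ∎

### 2.2 Main results on the computational resolution limit

**Theorem 2.3.** Fix positions $y_1<\dots<y_n$ and a sign pattern with $V$ changes. Consider the amplitude vectors with these signs.

(i) All of them satisfy $2n-2-V\le\kappa\le2n-2$, and the lower bound is attained.

(ii) Let $V\ge1$. Outside a closed set of measure zero, $\kappa\in\{2n-1-V,\dots,2n-2\}$. Each of these values is taken on a nonempty open set.

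Proof: Put $\omega(z)=\prod_j(z-y_j)$, and call the intervals $(y_j,y_{j+1})$ *gaps*. We use the numbers $t_\pm$ and the regular shapes introduced in Section 3.1.

**Step 1.** The bounds in (i) and the first assertion of (ii) follow from Proposition 3.1 and Lemma 3.2. This also settles (ii) for $n=2$.

**Step 2.** We attain the lower bound in (i). Let $g$ have degree $n-1-V$, with one zero in each gap where the prescribed signs agree. The numbers $\omega'(y_j)$ alternate in sign. So, after changing the sign of $g$ if necessary, $a_j=1/(g(y_j)\omega'(y_j))$ has the prescribed signs.

Given a competitor $\nu$, choose a monic $q$ of degree $n-1$ whose zeros lie in $[-d,d]$ and include the atoms of $\nu$. With $g_\tau(z)=\tau^{\deg g}g(z/\tau)$,

$$\int qg_\tau\,d(\mu_\tau-\nu)=\tau^{\deg g}\sum_j\frac{q(\tau y_j)}{\omega'(y_j)}=\tau^{2n-2-V}.$$

The polynomial $qg_\tau$ has bounded coefficients and degree at most $2n-2$. Lemma 2.1 gives $\kappa\le2n-2-V$.

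**Step 3.** Let $n\ge3$ and $1\le v\le V$. We construct an open set on which $\kappa=2n-1-v$.

Choose $p$ so that the first $p$ signs have exactly $v$ changes. Let $g_0$ have degree $p-1-v$, with one zero in each of the first $p-1$ gaps where the signs agree. Take the alternating vector $b$ of Lemma 3.4 and put

$$g(z)=g_0(z)\prod_{j>p}(z-y_j-\eta_j),\qquad a_j=\frac{b_j}{g(y_j)},$$

where the $\eta_j$ are small and nonzero. Choose the sign of $g_0$ so that $a_1,\dots,a_p$ have the prescribed signs. Choose the sign of each $\eta_j$ so that the same holds for $j>p$.

We have $g\mu=\sum_jb_j\delta_{y_j}$ and $\deg g=n-1-v$. By Lemma 3.3, $\kappa\le2n-1-v$ on a neighbourhood of $a$.

**Step 4.** Among the first $p-1$ gaps there are $v$ where the sign changes. Let $r$ have degree $v-1$, with a zero in all but one of them. As the $\eta_j$ tend to zero, so do the numbers $1/a_j$ with $j>p$. Hence the function $G_r$ in (3.1) tends to a function $G^0$ whose only poles are $y_1,\dots,y_p$.

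The residues of $G^0$ change sign once, so $\omega G^0$ changes sign in $p-2$ of the first $p-1$ gaps. A small prior change of $b_1$ ensures that $G^0(y_j)\ne0$ for all $j>p$. Then $\omega G^0$ also has simple zeros at $y_{p+1},\dots,y_n$.

It follows that $q_r=\omega G_r$ has at least $n-2$ sign changes for small $\eta_j$, and this persists for nearby amplitudes. Since $\deg q_r\le n-1$, it has no nonreal zero. Thus $t_-\le v-1$ near $a$. The regular shapes near $a$ form a nonempty open set, and on it $\kappa=2n-2-t_-\ge2n-1-v$. Together with Step 3, this proves (ii). ∎

**Theorem 2.4.** Let $\mu=\sum_{j=0}^{n-1}a_j\delta_j$. Assume that the $a_j$ are independent and have a fixed symmetric law supported in a compact subset of $\mathbb R\setminus\{0\}$. There are $c,C,n_0$, depending only on this law, such that for $n\ge n_0$, with probability at least $1-1/n$,

$$2n-2-\frac{Cn}{\log^2n}\le\kappa(\mu)\le2n-2-\frac{cn}{\log^2n}.$$

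Proof: Put $N=n-1$ and $t=\lfloor(\delta/41)^2N/\log^2N\rfloor$, with $\delta$ from Proposition 3.6. By Lemma 3.5, every nonzero $r$ of degree at most $t$ produces a sequence $\phi$ satisfying the hypothesis of that proposition. So $t_->t$, except with probability $O(N^{-2})$. Proposition 3.7 gives $t_+\le CN/\log^2N$, except with probability $O(N^{-2})$. Now apply Proposition 3.1. ∎

### 2.3 Discussion

The definition in [1] also requires $\|\nu\|_{TV}\le M$. Our lower bounds on $E$ hold for every $M$. The upper bounds on $E$ in both theorems use dilates of one fixed measure, so they hold whenever $M$ exceeds a constant depending on $\mu$.

In Theorem 2.4 the limit $\tau\to0$ is taken for each fixed shape. We do not estimate how the constants in $E\asymp\tau^\kappa$ depend on $n$, and we do not claim that $c$ and $C$ can be taken asymptotically equal.

## 3 Non-linear approximation with real nodes in Vandermonde space

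### 3.1 Notations and Preliminaries

Let $\mathcal P_k$ be the real polynomials of degree at most $k$. For $r\in\mathcal P_{n-1}$ define

$$G_r(z)=\sum_{j}\frac{r(y_j)}{a_j\,\omega'(y_j)^2\,(z-y_j)},\qquad q_r=\omega G_r.\tag{3.1}$$

Then $a_jq_r(y_j)=r(y_j)/\omega'(y_j)$, so $r\mapsto q_r$ is a linear bijection of $\mathcal P_{n-1}$. Define:

- $t_-(\mu)$, the least degree of a nonzero $r$ for which $q_r$ has no nonreal zero;
- $t_+(\mu)$, the least degree of a nonzero $r$ for which $q_r$ has $n-1$ distinct real zeros.

Clearly $t_-\le t_+$. We call $\mu$ *regular* if $t_-=t_+$. The next result rests on Jacobi's classical description of quadrature rules by orthogonality, which is Sylvester's apolarity lemma in the language of [11].

**Proposition 3.1.** We have $2n-2-t_+\le\kappa\le2n-2-t_-$.

Proof: The integral $\int pq_r\,d\mu$ equals the divided difference $\sum_jp(y_j)r(y_j)/\omega'(y_j)$. It vanishes if $\deg(pr)\le n-2$ and is nonzero if $\deg(pr)=n-1$. Hence, for $0\le t\le n-1$,

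$$\deg r\le t\iff\int pq_r\,d\mu=0\ \text{ for all }p\in\mathcal P_{n-2-t}.\tag{3.2}$$

Take $r$ attaining $t_+$. Let $\nu$ be the measure on the zeros of $q_r$ that agrees with $\mu$ on $\mathcal P_{n-2}$. Division by $q_r$ and (3.2) show that they agree on $\mathcal P_{2n-3-t_+}$. Proposition 2.2(a) gives the first inequality.

For the second we may assume $t_-\ge1$. Put $s=2n-2-t_-$, and suppose that $\mathbf m_s(\nu_k)\to\mathbf m_s(\mu)$ for real measures $\nu_k$ with at most $n-1$ atoms. Choose $q_k\in\mathcal P_{n-1}$ of unit norm, with only real zeros, vanishing at the atoms of $\nu_k$. A subsequence converges to some $q_r\ne0$, which has no nonreal zero by Hurwitz's theorem.

For $p\in\mathcal P_{s-n+1}$ we get $\int pq_r\,d\mu=\lim\int pq_k\,d\nu_k=0$. By (3.2), $\deg r\le t_--1$, a contradiction. So Proposition 2.2(b) applies. ∎

The perturbation in the next proof is a version, for fixed positions, of the one in [11, Lemma 2.3].

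**Lemma 3.2.** We have $t_+\le V$ and $t_-\le\max(V-1,0)$. For any fixed positions, the regular amplitude vectors form an open dense set of full measure.

Proof: If two adjacent residues of $G_r$ have the same sign, $G_r$ has a zero in the gap between them. Let $r$ have one zero in each of the $V$ gaps where $a$ changes sign. Then all residues have the same sign, so $t_+\le V$. Omitting one zero of $r$ leaves $n-2$ real zeros of $q_r$, and there is no room for a conjugate pair. This bounds $t_-$.

The set $\{t_+\le t\}$ is open. The set $\{t_-\le t\}$ is closed, by compactness of the unit sphere of $\mathcal P_t$ and Hurwitz's theorem. So the regular set, which is the union over $t$ of $\{t_+\le t\le t_-\}$, is open.

For density, let $r$ attain $t=t_-(\mu)$, and put $J=\{j:r(y_j)=0\}=\{j:q_r(y_j)=0\}$. By splitting multiple zeros and adding distant ones, approximate $q_r$ by a polynomial $\tilde q$ with $n-1$ distinct real zeros, including the $y_j$ with $j\in J$. Put

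$$\tilde a_j=\frac{r(y_j)}{\omega'(y_j)\tilde q(y_j)}\quad(j\notin J),\qquad \tilde a_j=a_j\quad(j\in J).$$

Then $\tilde a$ is close to $a$, and for $\tilde a$ the polynomial in (3.1) is $\tilde q$. Hence $t_+\le t\le t_-$ at $\tilde a$. The nonregular set is therefore nowhere dense. Being semialgebraic, it has measure zero. ∎

### 3.2 Lower bounds from real zeros

For a real discrete measure $\rho$, put $P_\rho(x)=\int(x-y)^n\,d\rho(y)$. The first assertion below is classical [9, 10].

**Lemma 3.3.** If $P_\rho$ has $n$ simple real zeros, then $\rho$ has at least $n$ atoms. Consequently, if $g\in\mathcal P_{n-2}$ and $P_{g\mu}$ has $n$ simple real zeros, then $\kappa\le n+\deg g$ at $\mu$ and at all nearby shapes.

Proof: The form $F(u,v)=\int(u-yv)^n\,d\rho(y)$ is a product of pairwise nonproportional real linear forms. By Rolle's theorem, in degree at least two this property passes to the derivative in any real direction. Suppose that $\rho$ has atoms $z_1,\dots,z_k$ with $k\le n-1$. Then $\prod_{l<k}(z_l\partial_u+\partial_v)F$ is a multiple of $(u-z_kv)^{n-k+1}$. The exponent is at least two, which is a contradiction.

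The polynomial $P_{g\nu}$ depends continuously on $\mathbf m_{n+\deg g}(\nu)$, and $g\nu$ has no more atoms than $\nu$. Having $n$ simple real zeros is an open condition, so Proposition 2.2(b) gives the second assertion. ∎

**Lemma 3.4.** For $n\ge3$ and any positions, there is a nonempty open set of vectors $b$ with alternating signs such that $\sum_jb_j(x-y_j)^n$ has $n$ simple real zeros.

Proof: Comparing coefficients of $y$ defines a linear functional $\Lambda$ on $\mathcal P_n$ with $\Lambda\big((x-y)^n\big)=\omega(y)$ for all $y$. Its kernel is spanned by the $n$ independent polynomials $(x-y_j)^n$.

The monic polynomials of degree $n$ with simple real zeros form a connected set, and its closure contains every $(x-y)^n$. Since $\omega$ takes both signs, $\Lambda$ vanishes somewhere on this set. This yields a vector $b$ with the required zeros, and hence an open set of them. By Lemma 3.3, no $b_j$ is zero.

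Choose $b$ regular. Lemmas 3.2 and 3.3 and Proposition 3.1 give $n\ge\kappa\ge2n-2-\max(V-1,0)$. So $b$ has $V=n-1$ sign changes, as do nearby vectors. ∎

### 3.3 Random amplitudes

We now work under the hypotheses of Theorem 2.4, with $N=n-1$ large. Put $\xi_j=1/a_j$, and rescale so that $\gamma\le|\xi_j|\le1$ for some $\gamma>0$. Since $|\omega'(j)|=j!(N-j)!$, up to a positive factor

$$G_r(z)=\sum_j\frac{\xi_j\phi_j}{z-j},\qquad\phi_j=\beta_jr(j),\qquad\beta_j=\binom Nj^2\Big/\binom N{\lfloor N/2\rfloor}^2.\tag{3.3}$$

Extend $\phi$ by zero to $\mathbb Z$, and write $(\nabla\phi)_j=\phi_{j+1}-\phi_j$. With $u=j-N/2$, multiplying ratios of consecutive binomial coefficients gives

$$\beta_j\le2e^{-2u^2/N}\ \text{ for all }j,\qquad\beta_j\ge e^{-8u^2/N}\ \text{ for }|u|\le N/4.\tag{3.4}$$

A polynomial of degree $t$ can localize $\phi$ only to a length of about $\sqrt{N/t}$. Random signs look typical on every window longer than $C\log N$, but atypical windows of length $c\log N$ exist. This is the phenomenon behind the Erdős–Rényi law [13]. The two lengths agree when $t\asymp N/\log^2N$. The following three results make this precise.

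**Lemma 3.5.** If $t$ is an integer with $\log(N+1)\le t\le N/16$ and $r\in\mathcal P_t$, then $\|\nabla\phi\|_2\le41\sqrt{t/N}\,\|\phi\|_2$.

Proof: See Appendix A.

**Proposition 3.6.** There is $\delta>0$, depending only on the law, such that the following holds with probability $1-O(N^{-2})$. For every nonzero real $\phi$ supported in $\{0,\dots,N\}$ with $\|\nabla\phi\|_2\le\delta\|\phi\|_2/\log N$, the function $G(z)=\sum_j\xi_j\phi_j/(z-j)$ has a nonreal zero.

Proof: Extend $\xi$ to an i.i.d. sequence on $\mathbb Z$, and normalize $\|\phi\|_2=1$.

**Step 1.** We find a local pattern that creates a nonreal zero. Let $\alpha>0$ lie in the support of the law of $\xi_0$, and put

$$X(z)=\alpha\Big(\pi\cot\pi z-\frac2z\Big)=-\frac\alpha z+\lim_{K\to\infty}\sum_{0<|l|\le K}\frac\alpha{z-l}.$$

It vanishes at $iy_0$, where $y_0>0$ solves $\pi y_0\coth\pi y_0=2$. Fix a small circle $\Gamma$ around $iy_0$ in the upper half-plane such that $4\lambda:=\min_\Gamma|X|>0$.

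For an integer $K$, put $X_k(z)=\sum_{|l|\le K}\xi_{k+l}/(z-l)$. Call $k$ *marked* if $\max_\Gamma|X_k-X|\le2\lambda$. We claim that, for all large $K$, this has probability at least some $p>0$ independent of $K$.

On $\Gamma$ we have $1/(z-l)=-1/l+O(l^{-2})$. Choose $K_0$ so that:

- the series for $X$, truncated at $K_0$, is within $\lambda/2$ of $X$ on $\Gamma$;
- the bounds $O(l^{-2})$ sum to at most $\lambda/2$ over $|l|>K_0$;
- for all $K>K_0$, $\big|\sum_{K_0<|l|\le K}\xi_{k+l}/l\big|\le\lambda/2$ with probability at least $1/2$.

The last condition follows from Chebyshev's inequality. Independently, with a fixed positive probability, $\xi_k$ is close to $-\alpha$ and the $\xi_{k+l}$ with $0<|l|\le K_0$ are close to $\alpha$, with total error at most $\lambda/2$ on $\Gamma$. This proves the claim.

**Step 2.** We bound $e_k=\max_{z\in\Gamma}|G(k+z)-\phi_kX_k(z)|$. With $v_j=\xi_j\phi_j$,

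$$G(k+z)-\phi_kX_k(z)=\sum_{|l|\le K}\frac{\xi_{k+l}(\phi_{k+l}-\phi_k)}{z-l}+\sum_{|l|>K}\frac{v_{k+l}}{z-l}.$$

Put $(\mathcal Tv)_k=\sum_{|l|>K}v_{k+l}/l$. Minkowski's inequality gives

$$\|e\|_2\le CK\|\nabla\phi\|_2+C/K+\|\mathcal Tv\|_2.$$

The Fourier multiplier of $\mathcal T$ has modulus $2|\sum_{l>K}\sin(l\theta)/l|\le C\min(1,1/(K|\theta|))$ on $[-\pi,\pi]$. Let $J=\lceil\sqrt K\rceil$ and $(Av)_k=J^{-1}\sum_{0\le l<J}v_{k+l}$. The multiplier of $I-A$ has modulus at most $J|\theta|$. Hence $\|\mathcal Tv\|_2\le C\|Av\|_2+CJ/K$. Also $\|Av-\phi\cdot A\xi\|_2\le J\|\nabla\phi\|_2$. Therefore

$$\|e\|_2\le C\Big(K\|\nabla\phi\|_2+K^{-1/2}+\|\phi\cdot A\xi\|_2\Big),\tag{3.5}$$

where $C$ depends only on $\Gamma$.

**Step 3.** We average, uniformly in $\phi$. Let $\chi_k$ be either the indicator that $k$ is marked or the number $(A\xi)_k^2$. Both take values in $[0,1]$ and depend only on $\xi_{k-K},\dots,\xi_{k+K}$. Their means are at least $p$ and at most $1/J$, respectively. Put $\eta=\min(p/4,1/J)$.

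Apply Hoeffding's inequality in each residue class modulo $2K+1$, followed by a union bound. This gives $L\le C_K\log N$ such that, with probability $1-O(N^{-2})$, both choices of $\chi$ satisfy

$$\Big|\frac1L\sum_{0\le l<L}\chi_{k+l}-\mathbb E\chi_0\Big|\le\eta\qquad(0\le k\le N).$$

This event does not depend on $\phi$. Since $\sum_k|\phi_{k-l}^2-\phi_k^2|\le2l\|\nabla\phi\|_2$, it implies

$$\Big|\sum_k\chi_k\phi_k^2-\mathbb E\chi_0\Big|\le\eta+2L\|\nabla\phi\|_2\le2\eta,$$

provided that $\delta$ is small in terms of $K$. Thus

$$\sum_{k\text{ marked}}\phi_k^2\ge p/2,\qquad\|\phi\cdot A\xi\|_2^2\le3/J.\tag{3.6}$$

**Step 4.** Suppose that $G$ has no nonreal zero. Then $e_k\ge2\lambda|\phi_k|$ at every marked $k$. Otherwise $|G(k+z)-\phi_kX(z)|<|\phi_kX(z)|$ on $\Gamma$, and Rouché's theorem would give such a zero. By (3.5) and (3.6),

$$\lambda\sqrt{2p}\le\|e\|_2\le C\big(K\delta+K^{-1/4}\big).$$

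The constants $\lambda,p,C$ do not depend on $K$. Taking first $K$ large and then $\delta$ small gives a contradiction. ∎

**Proposition 3.7.** With probability $1-O(N^{-2})$, we have $t_+\le CN/\log^2N$, where $C$ depends only on the law.

The proof concentrates $\phi$ on a long run of positive amplitudes. The next lemma controls the amplitudes around the run.

**Lemma 3.8.** Let $L$ be a power of two. Let $v_l$, $l>L$, be independent symmetric random variables with $|v_l|\le\Phi(L/l)^4$. There is an event of probability at least $2^{-6L}$, depending only on $v_{L+1},\dots,v_{2L^2}$, on which $S_l=\sum_{j\ge l}v_j$ satisfies $|S_l|\le9\Phi(L/l)^2$ for all $l>L$.

Proof: See Appendix B.

Proof of Proposition 3.7: Let $L$ be the power of two with $\frac1{120}\log_2N<L\le\frac1{60}\log_2N$. Put $w=\varepsilon L$, where $\varepsilon\in(0,1)$ will depend only on $\gamma$.

**Step 1.** We use a kernel of Jackson type. Let $D$ be the least odd integer with $D\ge4N/w^2$, let $T_D$ be the Chebyshev polynomial, and put

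$$Q(x)=\Big(\frac wx\,T_D\Big(\frac x{Dw}\Big)\Big)^4.$$

This is a polynomial of degree $4D-4\le C\varepsilon^{-2}N/\log^2N$. The identity $|T_D(y)|=|\sin(D\arcsin y)|$ on $[-1,1]$ gives $Q(x)\ge(2/\pi)^4$ for $|x|\le w$. The bound $|T_D(y)|\le\max(1,2|y|)^D\le e^{Dy^2}$ gives $Q(x)\le(w/x)^4e^{x^2/N}$ for real $x\neq0$.

For an integer $k$ with $|k-N/2|\le\sqrt N$, take $r(x)=Q(x-k)+\eta$ with $\eta>0$ sufficiently small. By (3.4), $\beta_{k+l}\le2e^2e^{-l^2/N}$, and $2e^2<15$. So $\phi_j>0$ for $0\le j\le N$, and

$$\phi_{k+l}\ge c\ \ (|l|\le w),\qquad\phi_{k+l}\le15\varepsilon^4(L/l)^4\ \ (l\ne0),\tag{3.7}$$

with $c$ absolute.

**Step 2.** We choose $k$. Put $v_l=\xi_{k+l}\phi_{k+l}$. Call $k$ *good* if $v_l>0$ for $|l|\le L$ and the event of Lemma 3.8, with $\Phi=15\varepsilon^4$, holds for both $(v_l)_{l>L}$ and $(v_{-l})_{l>L}$.

This has probability at least $2^{-14L-1}\ge N^{-1/4}$, and it depends only on the $\xi_j$ with $|j-k|\le2L^2$. There are at least $\sqrt N/(4L^2+1)$ permitted centres whose windows are disjoint. So a good $k$ exists except with probability at most $\exp(-N^{1/4}/(4L^2+1))=O(N^{-2})$.

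**Step 3.** Fix a good $k$, and let $x\in\mathbb Z+\frac12$ with $|x|>L$. We show that $G_r(k+x)=\sum_lv_l/(x-l)$ has the sign of $x$.

Every term with $|l|\le L$ has that sign. By (3.7), their sum has modulus at least $c\gamma\varepsilon L/|x|$. For the terms with $l>L$, summation by parts gives

$$\Big|\sum_{l>L}\frac{v_l}{x-l}\Big|\le\frac{|S_{L+1}|}{|x-L-1|}+3\sum_{l>L+1}\frac{|S_l|}{(x-l)^2}.$$

The first term is at most $C\varepsilon^4L/|x|$, because $|x|\le(2L+3)|x-L-1|$. In the sum, the indices $l\ge|x|/2$ contribute at most $C\varepsilon^4L^2/x^2$, and the others at most $C\varepsilon^4L/x^2$. The total is at most $C\varepsilon^4L/|x|$. The same bound holds for the terms with $l<-L$. Choosing $\varepsilon$ small proves the claim.

**Step 4.** Let $j$ be one of the $N-2L$ nodes with $|j-k|>L$. At the two points $j\pm\frac12$, the function $G_r$ has equal signs and $\omega$ has opposite signs. So $q_r$ has a zero between them. Each of the $2L$ gaps in $[k-L,k+L]$ contains another zero, because the adjacent residues are positive. Hence $q_r$ has $N=n-1$ distinct real zeros, and $t_+\le4D-4$. ∎

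## 4 A sign-counting algorithm for number detection

The algorithm in [1, Section 4] first recovers multipole coefficients. For small $\sigma$, this supplies any fixed number of approximate moments $\hat m_k$ with a known error bound $|\hat m_k-m_k(\mu_\tau)|\le\epsilon$. In the notation of that paper, $\epsilon=O(\sigma/\sigma_{\min}(s^*))$. The algorithm then counts the singular values of a Hankel matrix $(\hat m_{k+l})$ above a threshold of order $\epsilon$. For almost all amplitudes, this second stage cannot benefit from a smaller $\kappa$.

**Proposition 4.1.** Fix the positions and an integer $s\ge n-1$. For almost all amplitudes, the $n$-th singular value of $H(\tau)=(m_{k+l}(\mu_\tau))_{0\le k,l\le s}$ is $O(\tau^{2n-2})$ as $\tau\to0$.

Proof: The leading minor of $H(1)$ of order $n-1$ is a polynomial in the amplitudes and is positive for positive amplitudes. So it is almost everywhere nonzero. When it is nonzero, taking the Schur complement gives $H(1)=H'+S$, where $H'$ has rank $n-1$ and $S$ is supported on the indices $k,l\ge n-1$. With $\Delta=\operatorname{diag}(\tau^k)$ we have $H(\tau)=\Delta H(1)\Delta$. This is within $\|\Delta S\Delta\|=O(\tau^{2n-2})$ of a matrix of rank $n-1$. ∎

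For such shapes, thresholding undercounts when $\tau^{2n-2}\ll\epsilon$, even if the moments it receives happen to be exact.

The following test for a candidate number $n$ uses the same data. Form

$$\hat P(x)=\sum_{k=0}^n(-1)^k\binom nk\hat m_kx^{n-k}.$$

*Report at least $n$ sources if $\hat P$ alternates in sign at $n+1$ increasing points where $|\hat P(x)|>\epsilon(1+|x|)^n$.* This can be checked by locating the real zeros of the four polynomials $\hat P(x)\pm\epsilon(1\pm x)^n$.

**Proposition 4.2.** For any real discrete measure whose moments of order at most $n$ are given within $\epsilon$, the test never makes a false report. If $P_\mu$ has $n$ simple real zeros, the test makes its report for $\mu_\tau$ whenever $\tau\le1$ and $\epsilon\le c(\mu)\tau^n$.

Proof: Let $\rho$ be the true measure. Then $|\hat P(x)-P_\rho(x)|\le\epsilon(1+|x|)^n$. A report therefore forces $P_\rho$ to have $n$ simple real zeros, and Lemma 3.3 applies.

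For the second assertion, choose $u_0<\dots<u_n$ at which $P_\mu$ alternates in sign. Since $P_{\mu_\tau}(\tau u)=\tau^nP_\mu(u)$, the points $\tau u_k$ pass the test as soon as $\tau^n|P_\mu(u_k)|>2\epsilon(1+|u_k|)^n$ for all $k$. ∎

For $n\ge3$ and any positions, Lemma 3.4 supplies an open set of amplitudes to which the second assertion applies. By Theorem 2.3(ii), no method has a smaller exponent on an open set.

## 5 An example

Take $\mu=\delta_{-1}-b\delta_0+\delta_1$ with $b>0$. Its first moments are $(2-b,0,2,0)$, and $P_\mu(x)=(2-b)x^3+6x$.

- If $b<2$, two equal sources at $\pm\sqrt{2/(2-b)}$ match all four moments. So $\kappa=4$, the worst-case value.
- If $b=2$, then $\mu$ is a multiple of the shape in Step 2 of the proof of Theorem 2.3. So $\kappa=2$.
- If $b>2$, then $P_\mu$ has three simple real zeros, so $\kappa\le3$. Two sources at distinct points whose product is $2/(b-2)$ match the first three moments. So $\kappa=3$.

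For the amplitudes $(1,-3,1)$, the leading Hankel minor of order two is $-2$. Sign counting therefore detects three sources at a separation of order $\epsilon^{1/3}$, while singular-value thresholding needs order $\epsilon^{1/4}$.

## 6 Appendices

### 6.1 Appendix A: Proof of Lemma 3.5

The lemma is a discrete analogue of Freud's Markov–Bernstein inequality for Gaussian weights. Put $U=\sqrt{Nt}$ and $\varrho=t/U=\sqrt{t/N}$. Then $4t\le U\le N/4$ and $\varrho\le1/4$. With $u=j-N/2$, write $r(j)=\sum_{k\le t}r_k(u/U)^k$.

**Step 1.** By (3.4), $|r(j)|\le e^{8t}\|\phi\|_2$ for $|u|\le U$. Interpolate at $t+1$ such integers with spacing $\lfloor U/t\rfloor$. In the variable $u/U$, these points lie in $[-1,1]$ and are at least $1/(2t)$ apart. The absolute values of the coefficients of the $l$-th Lagrange polynomial therefore sum to at most $(4t)^t/(l!(t-l)!)$. Summing over $l$ gives

$$\sum_k|r_k|\le(8e)^te^{8t}\|\phi\|_2\le e^{12t}\|\phi\|_2.$$

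**Step 2.** Let $B(\zeta)=\sum_j\beta_je^{iu\zeta}$. Expanding $(1+e^{i\zeta/2+i\alpha})^N(1+e^{i\zeta/2-i\alpha})^N$ and averaging over $\alpha$ gives

$$\sum_j\binom Nj^2e^{iu\zeta}=\frac1{2\pi}\int_0^{2\pi}\big(2\cos(\zeta/2)+2\cos\alpha\big)^N\,d\alpha.$$

Use $\binom N{\lfloor N/2\rfloor}\ge2^N/(N+1)$, and the inequality $(1+y)/2\le e^{(y^2-1)/4}$ with $y=|\cos(\zeta/2)|$. This yields

$$|B(\zeta)|\le(N+1)^2\exp\Big(\frac N4\Big(\sinh^2\frac{\operatorname{Im}\zeta}2-\sin^2\frac{\operatorname{Re}\zeta}2\Big)\Big).$$

Let $\theta$ be real with $40\varrho\le|\theta|\le\pi$, and let $|\zeta-\theta|=\varrho$. Then $\sinh^2(\operatorname{Im}\zeta/2)\le\varrho^2$ and $|\sin(\operatorname{Re}\zeta/2)|\ge|\theta|/5$. Hence $|B(\zeta)|\le e^{3t-N\theta^2/100}\le e^{-13t}$.

**Step 3.** For these $\theta$ and $k\le t$, Cauchy's estimate gives $U^{-k}|B^{(k)}(\theta)|\le k!\,t^{-k}e^{-13t}\le e^{-13t}$. By Step 1,

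$$\Big|\sum_j\phi_je^{ij\theta}\Big|\le e^{-t}\|\phi\|_2\le\|\phi\|_2/N\qquad(40\varrho\le|\theta|\le\pi).$$

Parseval's identity now gives $\|\nabla\phi\|_2^2\le\big((40\varrho)^2+4/N^2\big)\|\phi\|_2^2\le(41\varrho)^2\|\phi\|_2^2$. ∎

### 6.2 Appendix B: Proof of Lemma 3.8

For $0\le p\le\log_2L$, divide the range $2^pL<l\le2^{p+1}L$ into $L2^{-p}$ blocks of length $4^p$. In this range $|v_l|\le\Phi_p:=16^{-p}\Phi$.

Consider one block, with sum $Z$. Flipping its signs one at a time moves the sum from $Z$ to $-Z$ in steps of size at most $2\Phi_p$. So one of the first $4^p$ sums along the way has modulus at most $\Phi_p$. All these sums have the law of $Z$, and therefore $\mathbb P(|Z|\le\Phi_p)\ge4^{-p}$.

Reveal the blocks from right to left. Require each block sum to have modulus at most $\Phi_p$, and to have nonpositive product with the sum of the blocks already revealed. By symmetry and independence, each requirement has conditional probability at least $2^{-2p-1}$. Since $\sum_{p\ge0}(2p+1)2^{-p}=6$, they all hold with probability at least $2^{-6L}$.

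On this event, the accumulated sum after each block in range $p$ has modulus at most $\Phi_p$, by induction. So, for $l$ in that range,

$$\Big|\sum_{l\le j\le2L^2}v_j\Big|\le(1+4^p)\Phi_p\le8\Phi(L/l)^2.$$

For $l>2L^2$ we always have $\sum_{j\ge l}|v_j|\le\Phi L^4/l^3\le\Phi(L/l)^2$. The two bounds together prove the lemma. ∎
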